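\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[square]{natbib}

\newtheorem{setting}{Setting}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\rmT}{{\rm T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\step}[1]{\par\medskip\noindent$\bullet$ {\bf #1}\ }

\title{Transformers Learn Arbitrary Fields of Local Anisotropic Kernels across Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

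\begin{document}
\maketitle

\begin{abstract}
\noindent
In in-context learning, attention can act as an anisotropic kernel smoother aligned with a subspace that all tasks share. We study tasks whose $r$ relevant directions $U(x)$ change with the query $x\in\RR^D$. The field $x\mapsto U(x)$ is unknown, and we assume no regularity of it, not even continuity. Although the field is a function of $D$ variables, it can be stored and learned with exponents that do not involve $D$. First, we prove a geometric compression theorem. It yields, for any $\eta>0$, a three-block transformer with $O(n^{(r^2+\eta)/(2\alpha+r)})$ parameters that attains the oracle rate $n^{-2\alpha/(2\alpha+r)}$, up to logarithms, on $\alpha$-H\"older tasks with $n$ context examples. Second, we show that with $\Gamma\ge1$ training tasks the minimax risk at the worst query is, up to logarithms,
\[
n^{-\frac{2\alpha}{2\alpha+r}}+(n\Gamma)^{-\frac{2\alpha}{2\alpha+2r}}.
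\]
An explicit pretraining rule for the same transformer attains this rate whenever $\Gamma\ge n^{\alpha/r}$. In particular, $n$ tasks always suffice to match the oracle kernel. For the risk averaged over queries, the dimension $2r$ is optimal up to $O(r^{2/3})$. For large $r$, polynomially many tasks remain necessary even when the local structure holds at every point.
\end{abstract}

\section{Introduction}

A pretrained transformer \citep{Vaswani17} can solve a new regression problem from the examples in its prompt while its weights stay fixed \citep{Brown20,Garg22}. Kernel smoothing gives one explanation of this in-context learning (ICL) ability. A softmax head averages the labels in the prompt with weights that depend on the query, and pretraining decides the shape of the averaging window \citep{Collins24,Shen25}. Transformers are now known to attain minimax rates over classical smoothness classes \citep{Kim24,Shen25,Ching26}. These rates deteriorate with the dimension of the inputs.

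Structure shared by the tasks can prevent this deterioration. \citet{Shen26} consider tasks $f(x)=g(U^\top x)$ with a common $U\in\RR^{D\times r}$ and an $\alpha$-H\"older link $g$. They construct a transformer that computes the Nadaraya--Watson estimator aligned with $U$. For $\Gamma$ training prompts of length $n$, they bound the risk by $n^{-2\alpha/(2\alpha+r)}+nD^2/\sqrt\Gamma$ up to logarithms. They leave local and task-dependent anisotropy open. Other ICL results adapt to one global subspace per task \citep{Ma25}, to a local scalar bandwidth in one dimension \citep{Anato26}, or to the local geometry of the input distribution \citep{Seo26}.

Relevant directions that vary with position have mainly been studied for a single function of the form $g\circ\pi_{\mathcal M}$, where $\pi_{\mathcal M}$ is the projection onto an $r$-dimensional manifold. \citet{Cloninger21} and \citet{Shen25b} approximate such functions by ReLU networks and transformers. \citet{Kokot26} and \citet{Wu26} estimate them with locally steered kernels, the latter at a cost polynomial in $D$. In all of these works the relevant directions are the tangent spaces of a manifold, so they form a regular family with $r$ parameters.

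The oracle kernel itself needs no such regularity. If $f$ varies only along $U(x)$ as one moves away from the query $x$, then averaging over a thin slab through $x$ gives the $r$-dimensional rate, however $U$ behaves elsewhere. The obstacle is that a learner must estimate the field $U(\cdot)$ and a network must store it. Tabulating it at resolution $h$ takes $h^{-D}$ entries. We show that neither step needs an exponent that grows with $D$. Our contributions are as follows.

\begin{itemize}
\item {\bf Compression.} For any family of slabs of width $h$ and codimension $r$, we find $O(h^{-r^2-\eta})$ ellipsoids that cover it, such that slabs meeting the same ellipsoid are joined by a short chain of overlapping slabs (Theorem~\ref{thm:compress}). The exponent must be quadratic in $r$ (Proposition~\ref{prop:quadratic}). This gives a three-block transformer with the oracle rate, and a generalization bound for empirical risk minimization with exponents free of $D$ (Theorem~\ref{thm:erm}).

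\item {\bf Pretraining from few tasks.} A local validation rule sets the weights of this transformer so that, up to logarithms, its risk at every query is at most $n^{-2\alpha/(2\alpha+r)}+(n\Gamma)^{-2\alpha/(2\alpha+2r)}+\Gamma^{-1}$. The last term disappears if the rule may also use the test prompt (Theorem~\ref{thm:main}). For $r\ge2$, the oracle rate is reached at $\Gamma=n^{r/(2\alpha+r)}$. The bound of \citet{Shen26} needs $\Gamma>n^2$ for a constant field.

\item {\bf Lower bounds.} The first two terms are unavoidable for every predictor at the worst query. For the averaged risk, the second term is unavoidable with $2r$ replaced by $2r-O(r^{2/3})$. If the local structure is required at every point, it is unavoidable with $\frac43r-O(r^{2/3})$ (Theorem~\ref{thm:lower}).
\end{itemize}

Several ideas come from elsewhere. The compression argument is a quantitative geometric analogue of the proof that decision tree depth is at most the square of certificate complexity \citep{Blum87,Tardos89}, and of its version for parities \citep{Zhang10}. Our memory tokens play the role of the inducing points of \citet{Lee19}. Selection by pairwise comparisons follows \citet{Birge06}, \citet{GL08} and \citet{JN20}, and comparison with a convex combination of two predictors follows \citet{Audibert07}. The lower bounds use the lattice spheres of \citet{Behrend46}. Related point sets with private lines are constructed by \citet{Hunter26}.

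Sections~\ref{sec:prelim} and~\ref{sec:setup} give the notation and the model. Section~\ref{sec:local} proves the compression theorem and builds the transformer. Sections~\ref{sec:erm} and~\ref{sec:pretrain} analyze the two training methods, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} discusses what remains open. The lemmas and Proposition~\ref{prop:quadratic} are proved in Appendix~\ref{sec:proofs}.

\section{Preliminary and Notation}\label{sec:prelim}

\begin{definition}[Masked Attention and Transformer Block]
Let $H$ have columns (tokens) $H_1,\dots,H_\ell\in\RR^{d_{embed}}$. An attention head with matrices $Q,K,V$ and a fixed mask $J(i)\subset\{1,\dots,\ell\}$ sends token $i$ to $\sum_{j\in J(i)}p_{ij}VH_j$. The weights $p_{ij}$ are obtained from the scores $\langle QH_i,KH_j\rangle$, either by ReLU or by a softmax over $j\in J(i)$. A block is the map
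\[
{\rm B}(H)=H'+{\rm FFN}(H'),\qquad H'=H+{\rm MHA}(H),
\]
where ${\rm MHA}$ is a sum of heads and ${\rm FFN}$ is a tokenwise ReLU network with one hidden layer of width $d_{embed}$.
\end{definition}

\noindent{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|u\|_A=(u^\top Au)^{1/2}$, and $\clip$ for projection onto $[-1,1]$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. An \emph{$r$-frame} is a $D\times r$ matrix with orthonormal columns. We fix $\eta\in(0,1]$. Positive constants $C,c,C_0,\dots$ may depend on $D,r,\eta$ and on the model constants $\alpha,L,\tau,\sigma,c_\rho$ below, and on nothing else. Throughout, $n\ge2$, $n_0=\lfloor n/2\rfloor$ and $\lambda=2\log n$.

\section{Problem Setup}\label{sec:setup}

\subsection{In-Context Learning with a Local Multi-index Model}

Let $\Omega=[-1,1]^D$ and $\Omega_0=[-\frac12,\frac12]^D$.

\begin{setting}\label{set:icl}
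A prompt is generated from a task $f\sim\rho_f$, inputs $x_1,\dots,x_{n+1}\sim\rho$ and noise variables $\xi_1,\dots,\xi_{n+1}\sim N(0,\sigma^2)$, all independent. Its labels are $y_i=f(x_i)+\xi_i$. The training set consists of $\Gamma$ independent prompts, indexed by a superscript $\gamma$. A predictor $\rmT$ receives the training set, the first $n$ examples of a fresh prompt and a query $x$, and returns a number $\rmT(x)$.
\end{setting}

\begin{assumption}[Function Class]\label{as:f}
Let $\alpha\in(0,1]$, $L>0$ and $\tau\in(0,\frac12]$. There are a nonempty Borel set $S\subset\Omega_0$ and an $r$-frame $U(x)$ for each $x\in S$ such that every task $f:\Omega\to[-1,1]$ satisfies
\begin{equation}\label{eq:local}
|f(z)-f(x)|\le L\|U(x)^\top(z-x)\|^\alpha\qquad\text{for all }x\in S\text{ and }\|z-x\|\le\tau .
\end{equation}
No condition is placed on the map $x\mapsto U(x)$.
\end{assumption}

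\begin{assumption}[Input Distribution]\label{as:x}
The distribution $\rho$ has a density of at least $c_\rho>0$ on $\Omega$ and is supported there.
\end{assumption}

The set $S$ consists of the queries at which the structure holds, for instance all of $\Omega_0$. We consider the risk at a query and the averaged risk,
\[
\cR_x(\rmT)=\EE\big(\rmT(x)-f(x)\big)^2,\qquad \cR(\rmT)=\int_S\cR_x(\rmT)\,d\rho(x)\le\sup_{x\in S}\cR_x(\rmT),
\]
where the expectation is over the training set and the fresh prompt.

A constant field covers the multi-index tasks of \citet{Shen26}. Tasks $g\circ\pi_{\mathcal M}$ satisfy \eqref{eq:local} well inside the reach of $\mathcal M$, with $U(x)$ spanning the tangent space at $\pi_{\mathcal M}(x)$. For an example with a discontinuous field, view $x$ as a $d\times d$ array and let $f(x)=g(\max_i\min_jx_{ij})$ with a H\"older link $g$. Fixing the maximizing row and one minimal entry of every other row fixes $f$. So \eqref{eq:local} holds everywhere with $r=2d-1$, although $f$ depends on all $d^2$ coordinates.

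\subsection{Transformer Network Class}

The class $\cT(m,\kappa)$ has embedding dimension $d_{embed}=3(1+D+D^2)+3$. Example $i\le n$ is embedded as $(1,x_i,y_i)$ and the query as $(1,x,0)$, both padded with zeros. We append $m$ \emph{memory tokens}, whose entries are trainable and do not depend on the prompt. There are three blocks with $2D$ heads each.
\begin{enumerate}
\item The first uses ReLU attention, and each token attends to itself.
\item The second uses softmax attention to the first $n_0$ examples.
\item The third uses softmax attention to the memory tokens.
\end{enumerate}
The output is the clipped last coordinate of the query token. All parameters lie in $[-\kappa,\kappa]$, and there are $O(D^2m+D^5)$ of them. Reading only half of the prompt costs a constant factor and frees the other half for validation in Section~\ref{sec:pretrain}.

\section{Transformer as a Local Kernel Learner}\label{sec:local}

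\subsection{Windows and Their Kernel Averages}

Fix a width $h\in(0,1]$ and put $\tau_0=\tau/4$. A \emph{window} $w$ consists of a center $z_w\in\Omega_0$ and an $r$-frame $U_w$. It defines
\[
M_w=h^{-2}U_wU_w^\top+\tau_0^{-2}I,\qquad E_w(s)=\{z:\|z-z_w\|_{M_w}\le s\}.
\]
Note that $E_w(3)\subset\Omega$. Two windows are \emph{adjacent} if $E_w(2)\cap E_{w'}(2)\ne\emptyset$; in particular, each window is adjacent to itself. For a family $\cA$ of windows, $\dist_\cA$ is the distance in the adjacency graph on $\cA$. A window is \emph{valid} if every task oscillates by at most $10Lh^\alpha$ on $E_w(3)$.

\begin{lemma}\label{lem:windows}
{\rm(a)} There is a family $\cW$ of at most $(C/h)^{D(r+1)}$ windows, independent of $S$ and $U$, such that every $x\in S$ lies in $E_{w_x}(1)$ for some valid $w_x\in\cW$.

{\rm(b)} Every window satisfies $\rho(E_w(s))\ge cs^Dh^r$ for $0<s\le1$. Adjacent windows satisfy $\rho(E_w(3)\cap E_{w'}(3))\ge ch^{2r}$.
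\end{lemma}

The kernel average of a prompt over a window, and its error, are
\[
\bar y_w=\clip\left(\frac{\sum_{i\le n_0}y_i\exp(-\lambda\|x_i-z_w\|_{M_w}^2)}{\sum_{i\le n_0}\exp(-\lambda\|x_i-z_w\|_{M_w}^2)}\right),\qquad e_w=\sup_{z\in E_w(3)}|\bar y_w-f(z)|.
\]

\begin{lemma}\label{lem:average}
Let $n^{-1/(2\alpha+r)}\le h\le1$ and let $w$ be valid. For every task and every $t\ge1$,
\[
\PP\big(e_w^2>C_0\,t\,\lambda^{D/2}h^{2\alpha}\big)\le3e^{-t}.
\]
Consequently $\EE e_w^2\le C\lambda^{D/2}h^{2\alpha}$.
\end{lemma}

The oracle kernel estimator returns $\bar y_{w_x}$ with $h=n^{-1/(2\alpha+r)}$. By Lemma~\ref{lem:average}, its risk is at most $n^{-2\alpha/(2\alpha+r)}$ up to logarithms.

\subsection{Compression of an Arbitrary Family of Windows}

A network need not reproduce $w_x$. Any valid window joined to $w_x$ by a short chain of valid windows has nearly the same average. The next theorem finds such a window with a small table of quadratic functions. It is purely geometric and involves no tasks.

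\begin{theorem}\label{thm:compress}
Let $k=r\lceil D/\eta\rceil$. For every $h\in(0,1]$ and every nonempty finite family $\cA$ of windows, there are at most $C_\star h^{-r^2-\eta}$ pairs $(q_j,w_j)$ with the following properties. Each $w_j$ belongs to $\cA$, and each $q_j$ is a convex quadratic polynomial with coefficients bounded by $C_\star h^{-2r-2}$. For every $w\in\cA$ and $x\in E_w(1)$:
\begin{enumerate}
\item[\rm(a)] $q_j(x)\le k+1$ for some $j$;
\item[\rm(b)] $\dist_\cA(w,w_j)\le k$ for every $j$ with $q_j(x)\le k+2$.
\end{enumerate}
\end{theorem}

Two slabs that pass through a small cell without meeting must have a nearly common normal direction. Cutting the cell along the $r$ normals of one slab therefore narrows it in a normal direction of every slab disjoint from that one. Narrowing by a factor $\zeta$ costs about $\zeta^r$ pieces, and a slab can absorb a total narrowing of only $h^{-r}$. This accounts for the exponent $r^2$.

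\begin{proof}[Proof of Theorem~\ref{thm:compress}]
Put $\nu=\lceil D/\eta\rceil$, so that $k=r\nu$. Put $b=k+2$ and $\zeta=2^D\sqrt{29b}\,h^{-1/\nu}$.

\step{The construction.}
We build a forest of depth $k$. Each node carries a sum $q$ of squares of affine functions, and we write $A$ for the matrix of its quadratic part. The triangle inequality gives
\begin{equation}\label{eq:diam}
\|x-x'\|_A\le2\sqrt b\qquad\text{whenever }q(x)\le b\text{ and }q(x')\le b .
\end{equation}
A window $w\in\cA$ is \emph{present} at a node if $E_w(1)$ meets $\{q\le b\}$. Nodes with no present window are discarded.

The roots are $q(x)=\|\zeta x/\tau_0-g\|^2$, with $g$ in a $1$-net of $\zeta\Omega/\tau_0$. There are at most $C\zeta^D$ roots, and each has $A=A_0:=\zeta^2\tau_0^{-2}I$.

At a node of depth less than $k$ we choose a present window $p$, called the \emph{pivot}. If some present window is adjacent to the pivot of an ancestor, we choose such a window. Otherwise we choose any present window and call the pivot \emph{fresh}. Let
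\[
B=\zeta\,(U_p^\top A^{-1}U_p)^{-1/2}U_p^\top,\qquad\text{so that}\qquad BA^{-1}B^\top=\zeta^2I_r .
\]
Then $\|Bu\|\le\zeta\|u\|_A$ for all $u$. By \eqref{eq:diam}, the image of $\{q\le b\}$ under $B$ has a $1$-net with at most $C\zeta^r$ points. Each net point $g$ gives a child $q(x)+\|Bx-g\|^2$, whose matrix is $A'=A+B^\top B$.

Both $q$ and $A$ increase along a path. In particular, a window present at a node is present at all of its ancestors. The $q_j$ are the nodes of depth $k$, and $w_j$ is the last fresh pivot on the path to $q_j$. It exists because the pivot of a root is fresh.

\step{Size and part (a).}
The number of pairs is at most $C\zeta^{D+rk}\le Ch^{-r^2-D/\nu}\le Ch^{-r^2-\eta}$. Since $A'\preceq(1+\zeta^2)A$, at depth $k$ we have $\|A\|\le C\zeta^{2k+2}\le Ch^{-2r-2}$. Also $q_j(x_0)\le b$ for some $x_0\in\Omega$, so $0\le q_j(x)\le2b+2\|x-x_0\|_A^2$ on $\Omega$. This bounds the coefficients.

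Let $x\in E_w(1)$ with $w\in\cA$. Some root has $q(x)\le1$. At any node with $q(x)\le b$ the window $w$ is present, and some child increases $q(x)$ by at most $1$. Following such children proves (a).

\step{A potential for each window.}
Define
\[
\Phi_w(A)=\det(M_w)\,\det(M_w^{-1}+\zeta^2A^{-1}).
\]
This quantity is always at least $1$. At a root it equals $\det(I+\tau_0^2M_w)\le3^Dh^{-2r}$. We claim that if $w$ is present at a node and is not adjacent to its pivot $p$, then
\begin{equation}\label{eq:gain}
\Phi_w(A)/\Phi_w(A')\ge\zeta^2/(29b)=4^Dh^{-2/\nu}.
\end{equation}

Choose $x\in E_w(1)$ and $x'\in E_p(1)$, both in $\{q\le b\}$. The unit $M_w$-ball about $x$ lies in $E_w(2)$, and the unit $M_p$-ball about $x'$ lies in $E_p(2)$. These two balls are therefore disjoint. Let $v$ be the normal of a separating hyperplane, oriented toward $x'$ and scaled so that $\|v\|_{A^{-1}}=1$. By \eqref{eq:diam},
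\begin{equation}\label{eq:sep}
\|v\|_{M_w^{-1}}+\|v\|_{M_p^{-1}}\le\langle v,x'-x\rangle\le2\sqrt b .
\end{equation}
Write $v=v_1+v_2$ with $v_1=U_pU_p^\top v$. Since $A'\succeq A\succeq A_0$,
\[
\|v_2\|_{A'^{-1}}\le\|v_2\|_{A^{-1}}\le\frac{\tau_0\|v_2\|}{\zeta}\le\frac{\|v\|_{M_p^{-1}}}{\zeta}\le\frac{2\sqrt b}{\zeta}.
\]
The vector $v_1$ lies in the range of $B^\top$, and the Woodbury identity gives $BA'^{-1}B^\top=\frac{\zeta^2}{1+\zeta^2}I_r$. Hence
\[
\|v_1\|_{A'^{-1}}\le\frac{\|v_1\|_{A^{-1}}}{\zeta}\le\frac{1+2\sqrt b}{\zeta},\qquad\text{and so}\qquad\|v\|_{A'^{-1}}\le\frac{5\sqrt b}{\zeta}.
\]
If $X\succeq X'\succ0$, all eigenvalues of $X'^{-1/2}XX'^{-1/2}$ are at least $1$, so $\det X/\det X'\ge v^\top Xv/v^\top X'v$. Take $X=M_w^{-1}+\zeta^2A^{-1}$ and $X'=M_w^{-1}+\zeta^2A'^{-1}$. Then $v^\top Xv\ge\zeta^2$, while $v^\top X'v\le4b+25b$ by \eqref{eq:sep} and the last display. This proves \eqref{eq:gain}.

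\step{Part (b).}
If $x\in E_w(1)$ and $q_j(x)\le b$, then $w$ is present along the whole path to $q_j$. Let $p_1,\dots,p_k$ be the pivots of that path. If $w$ were adjacent to none of them, \eqref{eq:gain} would give $\Phi_w(A_0)\ge4^{Dk}h^{-2r}$, which is false. So $w$ is adjacent to some pivot.

Let $p_s=w_j$ be the last fresh pivot. No window present when $p_s$ was chosen is adjacent to $p_1,\dots,p_{s-1}$. This applies to $w$ and to all later pivots. Hence $w$ is adjacent to some $p_i$ with $i\ge s$, and each $p_i$ with $i>s$ is adjacent to some $p_{i'}$ with $s\le i'<i$. It follows that $\dist_\cA(w,w_j)\le k$.
\end{proof}

For large $r$, the exponent in Theorem~\ref{thm:compress} cannot be lowered by more than a factor of about two.

\begin{proposition}\label{prop:quadratic}
Let $r\ge2$ and $D=r^2$. For all small $h$ there is a family $\cA$ for which any list of convex functions $q_j$ and windows $w_j\in\cA$ satisfying {\rm(a)} and {\rm(b)}, with any finite $k$, has at least $ch^{-r(r-1)/2}$ members.
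\end{proposition}

\subsection{Transformer Implements the Compressed Kernel}

From now on $\cT=\cT(m,\kappa)$, where
\begin{equation}\label{eq:size}
m=\big\lceil C_\star n^{(r^2+\eta)/(2\alpha+r)}\big\rceil,\qquad\kappa=C_\kappa n^4,
\end{equation}
and $C_\kappa$ is sufficiently large. Memory token $j$ stores the pair $(q_j,w_j)$. It first averages the prompt over its window. The query then attends to the memory tokens for which $q_j(x)$ is small.

\begin{lemma}\label{lem:transformer}
Let $n^{-1/(2\alpha+r)}\le h\le1$, and let $(q_j,w_j)_{j\le m}$ be the list given by Theorem~\ref{thm:compress} for $\cA$, padded by repetition. There is a transformer $\rmT_\cA\in\cT$ such that, on every prompt,
\[
\rmT_\cA(x)=\sum_{j=1}^ma_j(x)\,\bar y_{w_j},\qquad a_j(x)=\frac{(mn)^{-q_j(x)}}{\sum_{j'}(mn)^{-q_{j'}(x)}} .
\]
Moreover, for $w\in\cA$ and $x\in E_w(1)$,
\begin{equation}\label{eq:jensen}
\big(\rmT_\cA(x)-f(x)\big)^2\le\sum_{j:\ \dist_\cA(w,w_j)\le k}a_j(x)\big(\bar y_{w_j}-f(x)\big)^2+\frac4n .
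\end{equation}
\end{lemma}

We fix one such $\rmT_\cA$ for each nonempty $\cA\subset\cW$, and set $\rmT_\emptyset=0$. Apart from clipping, $\rmT_\cA$ is a kernel estimator in the sense of \citet{Shen26}: it averages the labels with weights that do not depend on them.

\section{ICL Generalization Error of Empirical Risk Minimization}\label{sec:erm}

Let $\Gamma\ge1$, and write $\rmT^\gamma(x)$ for the output of a transformer $\rmT$ on the context of prompt $\gamma$ with query $x$. We first study the usual training objective, restricted to queries in $S$:
\[
\hat\rmT\in\operatorname*{argmin}_{\rmT\in\cT}\ \frac1\Gamma\sum_{\gamma=1}^\Gamma\mathbf 1_S(x^\gamma_{n+1})\big(\rmT^\gamma(x^\gamma_{n+1})-y^\gamma_{n+1}\big)^2 .
\]
Its statistical error follows from a standard covering argument.

\begin{lemma}\label{lem:stat}
We have $\cR(\hat\rmT)\le4\inf_{\rmT\in\cT}\cR(\rmT)+Cm\log(n\Gamma)/\Gamma$.
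\end{lemma}

\begin{theorem}\label{thm:erm}
Under Setting~\ref{set:icl} and Assumptions~\ref{as:f} and~\ref{as:x}, the class $\cT$ with parameters \eqref{eq:size} contains a transformer $\rmT^*$ with $\sup_{x\in S}\cR_x(\rmT^*)\le Cn^{-2\alpha/(2\alpha+r)}\log^{D/2}n$. The empirical risk minimizer satisfies
\[
\cR(\hat\rmT)\le C\left(n^{-\frac{2\alpha}{2\alpha+r}}\log^{D/2}n+\frac{n^{\frac{r^2+\eta}{2\alpha+r}}\log(n\Gamma)}{\Gamma}\right).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Take $h=n^{-1/(2\alpha+r)}$. Let $\cA$ be the set of valid windows in $\cW$, and put $\rmT^*=\rmT_\cA$. Fix $x\in S$ and an index $j$ with $\dist_\cA(w_x,w_j)\le k$. Consecutive windows of a chain from $w_x$ to $w_j$ share a point, and all of them are valid. Hence $|f(x)-f(z_{w_j})|\le10(k+1)Lh^\alpha$ for every task. By Lemma~\ref{lem:average},
\[
\EE(\bar y_{w_j}-f(x))^2\le2\EE e_{w_j}^2+Ch^{2\alpha}\le C\lambda^{D/2}h^{2\alpha}.
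\]
Since $1/n\le h^{2\alpha}$, inequality \eqref{eq:jensen} gives the first claim. The second follows from Lemma~\ref{lem:stat}.
\end{proof}

\section{Pretraining with the Optimal Number of Tasks}\label{sec:pretrain}

Theorem~\ref{thm:erm} asks for more tasks than the network has parameters. Far fewer are enough if we test each window separately and compress afterwards.

\subsection{Validation on Overlaps}

Given a pool of $G\ge1$ independent prompts, set
\begin{equation}\label{eq:tuning}
h=\max\big\{n^{-\frac1{2\alpha+r}},(nG)^{-\frac1{2\alpha+2r}}\big\},\qquad t=\log(8nG|\cW|^2),\qquad\varepsilon^2=C_1t\lambda^{D/2}h^{2\alpha},
\end{equation}
where $C_1$ is a sufficiently large constant. For adjacent $w,w'\in\cW$, collect the held-out examples of all tasks that fall in the overlap:
\[
\cV(w,w')=\big\{(\gamma,i):\ n_0<i\le n,\ \ x_i^\gamma\in E_w(3)\cap E_{w'}(3)\big\}.
\]
We \emph{accept} $w$ if, for every $w'\in\cW$ adjacent to it,
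\begin{equation}\label{eq:test}
\sum_{(\gamma,i)\in\cV(w,w')}\left[\big(\bar y^\gamma_w-y_i^\gamma\big)^2-\Big(\frac{\bar y^\gamma_w+\bar y^\gamma_{w'}}2-y_i^\gamma\Big)^2\right]\le\varepsilon^2\,|\cV(w,w')| .
\end{equation}
In words, averaging with a neighbor must not noticeably lower the validation loss on the overlap. The pretrained transformer is $\rmT_{\hat\cA}$, where $\hat\cA$ is the set of accepted windows. This rule uses neither $S$ nor $U$.

An accepted window need not be valid. What the test ensures is that adjacent accepted windows make similar predictions. We measure this by two pseudometrics,
\[
\hat d(w,w')^2=\frac1G\sum_{\gamma=1}^G(\bar y_w^\gamma-\bar y_{w'}^\gamma)^2,\qquad d(w,w')^2=\EE(\bar y_w-\bar y_{w'})^2,
\]
where the expectation is over a fresh prompt.

\begin{lemma}\label{lem:accept}
There is $c_1>0$ such that, if $th^{2\alpha}\le c_1$, the following hold with probability at least $1-1/n$.
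\begin{enumerate}
\item[\rm(a)] Every valid $w\in\cW$ is accepted and has $e_w^\gamma\le\varepsilon$ for all $\gamma$.
\item[\rm(b)] All adjacent $w,w'\in\hat\cA$ satisfy $\hat d(w,w')^2\le C\varepsilon^2$ and $d(w,w')^2\le C(\varepsilon^2+t/G)$.
\end{enumerate}
\end{lemma}

\subsection{Transformer-based ICL Generalization Error}

Let $\tilde\rmT$ be the transformer obtained from the first $\min\{\Gamma,n\}$ training prompts. Its weights are frozen at test time. Let $\tilde\rmT^+$ be the predictor obtained when the $n$ examples of the test prompt are added to that pool. Define
\[
\Psi(n,\Gamma)=n^{-\frac{2\alpha}{2\alpha+r}}+\big(n(\Gamma+1)\big)^{-\frac{2\alpha}{2\alpha+2r}}.
\]

\begin{theorem}\label{thm:main}
Under Setting~\ref{set:icl} and Assumptions~\ref{as:f} and~\ref{as:x},
\begin{align}
\sup_{x\in S}\cR_x(\tilde\rmT)&\le C\big(\Psi(n,\Gamma)+\Gamma^{-1}\big)\log^{1+D/2}n&&\text{for all }\Gamma\ge1,\label{eq:frozen}\\
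\sup_{x\in S}\cR_x(\tilde\rmT^+)&\le C\,\Psi(n,\Gamma)\log^{1+D/2}n&&\text{for all }\Gamma\ge0.\label{eq:refit}
\end{align}
\end{theorem}

We have $\Gamma^{-1}\le C\Psi(n,\Gamma)$ as soon as $\Gamma\ge n^{\alpha/r}$. The frozen transformer has the oracle rate, up to logarithms, once $\Gamma\ge n^{\max\{r,2\alpha\}/(2\alpha+r)}$. This threshold is below $n$ for all $\alpha$, $r$ and $D$. The case $\Gamma=0$ of \eqref{eq:refit} uses a single prompt, so it also applies when every task has its own field.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\Gamma\ge n$, both $\Psi(n,\Gamma)$ and $\Psi(n,\Gamma)+\Gamma^{-1}$ are of order $n^{-2\alpha/(2\alpha+r)}$. So we may assume $\Gamma\le n$. Then $G$ equals $\Gamma$ or $\Gamma+1$, and
\[
t\le C\log n,\qquad 1/n\le h^{2\alpha}\le C\Psi(n,\Gamma),\qquad\varepsilon^2\le C\Psi(n,\Gamma)\log^{1+D/2}n .
\]
The squared error never exceeds $4$, so both claims are trivial if $th^{2\alpha}>c_1$. Otherwise let $\mathcal E$ be the event in Lemma~\ref{lem:accept}. Its complement contributes at most $4/n$ to the expectations below. Fix $x\in S$. On $\mathcal E$ we have $w_x\in\hat\cA$, so \eqref{eq:jensen} applies with $w=w_x$. For every $j$ in that sum, the triangle inequality along a chain of accepted windows gives
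\begin{equation}\label{eq:chain}
\hat d(w_x,w_j)^2\le Ck^2\varepsilon^2,\qquad d(w_x,w_j)^2\le Ck^2(\varepsilon^2+t/G).
\end{equation}

\step{The frozen transformer.}
The test prompt is independent of the pool. Conditionally on a pool in $\mathcal E$,
\[
\EE(\bar y_{w_j}-f(x))^2\le2d(w_x,w_j)^2+2\EE e_{w_x}^2\le C(\varepsilon^2+t/\Gamma)
\]
by \eqref{eq:chain} and Lemma~\ref{lem:average}. Inserting this in \eqref{eq:jensen} proves \eqref{eq:frozen}.

\step{Adding the test prompt.}
The $G=\Gamma+1$ contexts, together with their tasks, are exchangeable. The set $\hat\cA$ does not depend on their order. Therefore
\[
\cR_x(\tilde\rmT^+)=\EE\,\frac1G\sum_{\gamma=1}^G\big(\rmT_{\hat\cA}^\gamma(x)-f^\gamma(x)\big)^2 .
\]
On $\mathcal E$, apply \eqref{eq:jensen} to each $\gamma$. The weights $a_j(x)$ do not depend on $\gamma$, and
\[
\frac1G\sum_\gamma\big(\bar y_{w_j}^\gamma-f^\gamma(x)\big)^2\le2\hat d(w_x,w_j)^2+2\max_\gamma(e^\gamma_{w_x})^2\le C\varepsilon^2
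\]
by \eqref{eq:chain} and Lemma~\ref{lem:accept}(a). This proves \eqref{eq:refit}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The dimension $2r$ in $\Psi$ comes from the overlap of two windows. Two slabs with different values can cross at the query, and only data in the crossing reveal which of them is right. To make this matter for the averaged risk, we need many crossings that can be decided independently. The next lemma supplies them.

\begin{lemma}\label{lem:private}
Let $s\ge2$ be an integer and $\beta_s=s^2(s^2-2)/(s+1)$. For every $\delta\in(0,\frac14]$ there is a set $\cP\subset[0,\frac14]^{s^3}$ with $|\cP|\ge c_s\delta^{-\beta_s}$, where $c_s>0$ depends only on $s$, such that the following holds. The cubes $p+[-\delta,\delta]^{s^3}$, $p\in\cP$, are disjoint. Every $u\in\RR^{s^3}$ lies on an affine subspace of codimension at most $s^2$ that meets only cubes containing $u$.
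\end{lemma}

For $l\in\{2,4\}$ and $r\ge28$, let $s$ be the largest integer with $(l-1)s^3+s^2\le r$, and put $r_l=l\beta_s$. Since $\beta_s=s^3-O(s^2)$,
\[
r_2=2r-O(r^{2/3}),\qquad r_4=\tfrac43r-O(r^{2/3}).
\]

\begin{theorem}\label{thm:lower}
Let $\sigma>0$, $D\ge2r$, $n\ge2$ and $\Gamma\ge0$. In each case below there are a set $S$ and a distribution $\rho$ satisfying Assumption~\ref{as:x} with $c_\rho=2^{-D-1}$, such that every predictor $\rmT$ obeys the stated bound for some field and task distribution satisfying Assumption~\ref{as:f}.
\begin{enumerate}
\item[\rm(a)] With $\rho$ uniform and $S=\{0\}$: $\ \cR_0(\rmT)\ge c\,\Psi(n,\Gamma)$.
\item[\rm(b)] For $r\ge28$, with $\rho(S)\ge\frac12$: $\ \cR(\rmT)\ge c\,(n(\Gamma+1))^{-2\alpha/(2\alpha+r_2)}$.
\item[\rm(c)] For $r\ge28$, with $S=\Omega_0$: $\ \cR(\rmT)\ge c\,(n(\Gamma+1))^{-2\alpha/(2\alpha+r_4)}$.
\end{enumerate}
\end{theorem}

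Part (a) and \eqref{eq:refit} identify $\Psi(n,\Gamma)$ as the minimax rate at the worst query, up to logarithms. For the averaged risk and $r\to\infty$, matching the oracle takes $n^{1-o(1)}$ tasks in case (b) and at least $n^{1/3-o(1)}$ tasks in case (c). Pretraining is thus statistically necessary for irregular fields. By contrast, at fixed $D$ a transformer can adapt to an unknown constant subspace within the prompt \citep{Ma25}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the two-point method \citep[Chapter~2]{Tsybakov09}. Suppose that a predictor sees at most $N$ examples of a function that is either $f$ or $f'$, and that $N\|f-f'\|^2_{L^2(\rho)}\le\sigma^2$. The two data distributions then have Kullback--Leibler divergence at most $\frac12$, and hence total variation distance at most $\frac12$. It follows that
\begin{equation}\label{eq:twopoint}
\text{the mean of the two risks at }x\text{ is at least }(f(x)-f'(x))^2/8 .
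\end{equation}
If $\rho_f$ is a point mass, the predictor sees at most $N=(n+1)(\Gamma+1)$ examples of one function. We use such task distributions, except for the first term in (a).

\step{Two pairs of switching functions.}
For $l=2$, define $F_\pm(a)=a_2-a_1\pm a_1a_2$. For $l=4$, define
\[
F_-(a)=\big(a_1\wedge(1-a_3)\big)\vee\big(a_2\wedge(1-a_4)\big),\qquad F_+(a)=F_-(a)\vee(a_1\wedge a_2).
\]
In both cases $F_\pm:[0,1]^l\to[-1,1]$ are Lipschitz. They coincide whenever some $a_i$ vanishes, and $F_+-F_-\ge1$ at $(1,\dots,1)$.

Call an argument \emph{free} at $a$ if changing it alone never changes the value of the function. For $l=2$ and $a=(1,1)$, the argument $a_1$ is free for $F_+$ and $a_2$ is free for $F_-$. For $l=4$, each function has a free argument at every $a$. For $F_-$, take the smaller of the two minima, keep an argument that attains it, and vary the other one. For $F_+$, the argument $a_4$ is free if $a_1\ge a_2$, and $a_3$ is free otherwise.

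\step{A family of tasks.}
Take $\cP$ from Lemma~\ref{lem:private}. Let $u_1,\dots,u_l\in\RR^{s^3}$ be disjoint groups of coordinates of $x$, which is possible because $ls^3\le2r\le D$. A \emph{cell} is a set of points for which each $u_i$ lies in a prescribed cube. Its \emph{core} is defined in the same way with the concentric cubes of half the side. There are $|\cP|^l$ cells. Let
\[
\psi(u)=\min\big\{1,\ \big(2-2\dist_\infty(u,\cP)/\delta\big)_+\big\},\qquad a(x)=(\psi(u_1),\dots,\psi(u_l)).
\]
For a choice $\omega$ of one sign per cell, put $f_\omega(x)=\epsilon F_{\omega_j}(a(x))$ on cell $j$. Outside the cells, put $f_\omega(x)=\epsilon F_+(a(x))=\epsilon F_-(a(x))$. The formulas agree on the boundaries of the cells, so $f_\omega$ is $C\epsilon/\delta$-Lipschitz on $\RR^D$. It is also bounded by $\epsilon$. With $\epsilon=c_0\delta^\alpha$ and $c_0$ small, it is therefore $\alpha$-H\"older with constant $L$ and bounded by $1$.

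Fix $x$. Let $F=F_{\omega_j}$ if $x$ lies in cell $j$, and $F=F_+$ if it lies in no cell. Suppose that argument $i$ of $F$ is free at $a(x)$. Let $P$ be the affine subspace through $x$ on which $u_i$ moves in the subspace from Lemma~\ref{lem:private}, the other groups are fixed, and the remaining coordinates are arbitrary. Its codimension is at most $(l-1)s^3+s^2\le r$. Every cell that meets $P$ contains $x$. So $f_\omega=\epsilon F\circ a$ on $P$, and this is constant. Choose $U(x)$ whose range contains the normal space of $P$. Comparing a point $z$ with its projection onto $P$ gives \eqref{eq:local} at $x$.

Thus \eqref{eq:local} holds on the cores when $l=2$, and everywhere when $l=4$.

\step{Parts (b) and (c).}
Let $S_0$ be the intersection of $\Omega_0$ with the union of the cores. Let $\rho$ be the equal mixture of the uniform distributions on $\Omega$ and on $S_0$. Take $S=S_0$ for $l=2$ and $S=\Omega_0$ for $l=4$. Set $\delta=\frac14N^{-1/(2\alpha+r_l)}$.

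The cells have equal mass, which is at most $|\cP|^{-l}\le C\delta^{r_l}$. If $\omega$ and $\omega'$ differ in one sign, then $N\|f_\omega-f_{\omega'}\|_{L^2(\rho)}^2\le CN\epsilon^2\delta^{r_l}\le Cc_0^2$. This is at most $\sigma^2$ for small $c_0$. For $x$ in the core of cell $j$, pair each $\omega$ with its flip at $j$. By \eqref{eq:twopoint}, the risk at $x$ averaged over $\omega$ is at least $\epsilon^2/8$. Since $\rho(S_0)\ge\frac12$, some $\omega$ has $\cR(\rmT)\ge\epsilon^2/16$. This proves both parts.

\step{Part (a).}
Use the same construction with $l=2$, groups of $r$ coordinates and $\cP=\{0\}$. There is a single cell, of uniform mass $\delta^{2r}$. At $x=0$ the free group may range over all of $\RR^r$, so $P$ has codimension $r$ and \eqref{eq:local} holds there. With $\delta=\frac14N^{-1/(2\alpha+2r)}$, inequality \eqref{eq:twopoint} gives the second term of $\Psi$.

For the first term, take $\delta=\frac14n^{-1/(2\alpha+r)}$ and let $\rho_f$ be uniform on the two tasks $\pm c_0\delta^\alpha\psi(u_1)$, which share a constant field. The training set is independent of the sign of the test task. So \eqref{eq:twopoint} applies with $n$ examples and gives a risk of at least $c\delta^{2\alpha}$. The larger of the two lower bounds is at least $c\Psi(n,\Gamma)$.
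\end{proof}

\section{Conclusion and Discussions}\label{sec:conclusion}

The view of attention as a kernel learned across tasks does not depend on a global subspace or on a manifold. It is enough that the tasks share $r$ relevant directions at each query. Slabs on which a task takes different values cannot meet, and this constraint replaces regularity of the field. It lets a three-block transformer store a kernel as good as the oracle with a size exponent free of $D$. It also lets the weights be learned from at most $n$ tasks.

\paragraph{Limitations and future directions.}
Our constants and logarithmic factors depend on $D$, and Assumption~\ref{as:x} excludes inputs confined to a lower-dimensional set. The pretraining rule uses the model constants and examines $h^{-O(Dr)}$ windows. We do not analyze gradient-based training. The minimax rate is determined up to logarithms only for the worst-query risk. For the averaged risk our bounds match as $r\to\infty$, and when $S=\Omega_0$ they leave the dimension in the second term between about $\frac43r$ and $2r$. The input densities in Theorem~\ref{thm:lower}(b) and (c) depend on $n$ and $\Gamma$ and are not bounded above uniformly, so the averaged rate for uniform inputs remains open. Finally, Proposition~\ref{prop:quadratic} concerns covers by convex sets, and deeper networks might need fewer parameters.

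\appendix

\section{Deferred Proofs}\label{sec:proofs}

We use the multiplicative Chernoff bounds. If $X$ is a sum of independent variables in $[0,a]$ and $\mu=\EE X$, then $\PP(X\le\mu/2)\le e^{-\mu/(8a)}$ and $\PP(X\ge2\mu)\le e^{-\mu/(3a)}$. The first bound implies
\begin{equation}\label{eq:chernoff}
\mu\le2X+8at\qquad\text{with probability at least }1-e^{-t}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:windows}}

(a) Let the centers range over an $(h\tau_0/2)$-net of $\Omega_0$. Let the frames range over an $h$-net of all $r$-frames in operator norm. The nets can be chosen so that there are at most $(C/h)^{D+Dr}$ windows. For $x\in S$, let $w=w_x$ consist of the net points nearest to $x$ and $U(x)$. Then $\|x-z_w\|_{M_w}^2\le(\tau_0^2+h^2)/4\le1$.

If $z\in E_w(3)$, then $\|z-x\|_{M_w}\le4$. Hence $\|z-x\|\le\tau$ and $\|U(x)^\top(z-x)\|\le4h+h\tau\le5h$. By \eqref{eq:local}, $|f(z)-f(x)|\le5Lh^\alpha$, so $w$ is valid.

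(b) The ellipsoid $E_w(s)$ lies in $\Omega$, and $\det M_w\le Ch^{-2r}$. This gives the first bound. If $z\in E_w(2)\cap E_{w'}(2)$, then $E_w(3)\cap E_{w'}(3)$ contains the unit $(M_w+M_{w'})$-ball about $z$. At most $2r$ eigenvalues of $M_w+M_{w'}$ differ from $2\tau_0^{-2}$, and all are at most $Ch^{-2}$. So this ball has volume at least $ch^{2r}$. \qed

\subsection{Proof of Lemma~\ref{lem:average}}

Let $\mu=n_0\,\rho(E_w(\lambda^{-1/2}))$. Lemma~\ref{lem:windows}(b) and $nh^r\ge h^{-2\alpha}$ give $1/\mu\le C\lambda^{D/2}h^{2\alpha}$. If $\mu<8t$, the claim follows from $e_w\le2$ once $C_0$ is large.

Suppose that $\mu\ge8t$. Let $Z$ be the denominator in the definition of $\bar y_w$. With probability at least $1-e^{-t}$, at least $\mu/2$ of the first $n_0$ inputs fall in $E_w(\lambda^{-1/2})$. In that case $Z\ge\mu/(2e)\ge1$, and the inputs outside $E_w(1)$ have total normalized weight at most $ne^{-\lambda}=1/n$. The weighted average of the values $f(x_i)$ is then within $10Lh^\alpha+2/n$ of $f(z)$ for every $z\in E_w(3)$.

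Given the inputs, the weighted average of the noise is a centered Gaussian. Its variance is at most $\sigma^2/Z$, because each unnormalized weight is at most $1$. So its absolute value is at most $\sigma\sqrt{2t/Z}$ with probability at least $1-2e^{-t}$. Clipping does not increase the error, and $1/n\le h^\alpha$. This proves the tail bound, and integrating it bounds $\EE e_w^2$. \qed

\subsection{Proof of Proposition~\ref{prop:quadratic}}

Write $x=(u_1,\dots,u_r)$ with $u_i\in\RR^r$. Let $\mathcal B$ be a $5\sqrt h$-separated subset of the sphere of radius $\frac12$ in $\RR^r$, with $|\mathcal B|\ge ch^{-(r-1)/2}$. The family $\cA$ has two types of windows.

For each point of $\mathcal B^r$, take a window centered there whose frame consists of the $r$ radial directions, one in each group. On $E_w(2)$, every group has norm at least $\frac12-2h$.

For each pair of distinct points of $\mathcal B^r$, choose a group $i$ in which they differ. Take a window centered at their midpoint whose frame spans the coordinates of group $i$. That group of the midpoint has squared norm at most $\frac14-\frac{25}4h$, and hence norm at most $\frac12-6h$. On $E_w(2)$ it has norm at most $\frac12-4h$.

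No window of the first type is adjacent to one of the second type, so no chain joins them. Suppose that a convex set $\{q_j\le k+1\}$ contained two points of $\mathcal B^r$. It would contain their midpoint, and (b) would join windows of both types to $w_j$. This is impossible, so (a) forces the list to have at least $|\mathcal B|^r$ members. \qed

\subsection{Proof of Lemma~\ref{lem:transformer}}

Let $\phi(x)=(1,x,\operatorname{vec}xx^\top)$, so that every quadratic polynomial is the inner product of its coefficient vector with $\phi$. Divide each token into a feature slot for $\phi$, a label coordinate, two coefficient slots and two scratch coordinates. The embedding places $(1,x_i)$ in the feature slot. Memory token $j$ holds the coefficients of $z\mapsto\|z-z_{w_j}\|^2_{M_{w_j}}$ in the first coefficient slot and those of $q_j$ in the second. It is zero elsewhere. Heads and feed-forward networks not mentioned below are zero.

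\step{First block.}
For each coordinate $s\le D$ and each sign, use a head with score $\pm(x_i)_s$ and value $\pm x_i$. The score is bilinear because the token contains the constant $1$. The two heads add up to $(x_i)_s\,x_i$, which we write into the feature slot. Each example and the query now hold their feature vectors, and the memory tokens are unchanged.

\step{Second block.}
The score is $-\lambda$ times the inner product of the first coefficient slot of the attending token with the feature slot of the example. The value is the label, written to the first scratch coordinate. The feed-forward network adds $-(y-1)_++(-y-1)_+$ to that coordinate, where $y$ is its current value. This clips it, so memory token $j$ now holds $\bar y_{w_j}$.

\step{Third block.}
The score is $-\log(mn)$ times the inner product of the feature slot of the attending token with the second coefficient slot of the memory token. The value is the first scratch coordinate, written to the second scratch coordinate, which is the output. At the query this gives $\sum_ja_j(x)\bar y_{w_j}\in[-1,1]$.

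\medskip
All parameters are at most $\kappa$ in absolute value, because $h^{-2r-2}\le n^4$ and $\log(mn)\le C\log n$. Finally, let $x\in E_w(1)$. By Theorem~\ref{thm:compress}, an index with $\dist_\cA(w,w_j)>k$ has $q_j(x)>k+2$, while some index has $q_j(x)\le k+1$. So each index of the first kind has $a_j(x)\le1/(mn)$. Jensen's inequality and $|\bar y_{w_j}-f(x)|\le2$ give \eqref{eq:jensen}. \qed

\subsection{Proof of Lemma~\ref{lem:stat}}

For a parameter vector $\theta$ and a prompt, put
\[
\Delta_\theta=\mathbf 1_S(x_{n+1})\big(\rmT_\theta(x_{n+1})-f(x_{n+1})\big),\qquad Z_\theta=\Delta_\theta^2-2\Delta_\theta\xi_{n+1}.
\]
Then $|\Delta_\theta|\le2$ and $\EE Z_\theta=\cR(\rmT_\theta)$. The transformer $\hat\rmT$ minimizes the training average $\bar Z_\theta$. Let $\chi=1/(2+4\sigma^2)$. Integrating over $\xi_{n+1}$ first gives
\[
\EE e^{-\chi Z_\theta}\le\EE e^{-\chi\Delta_\theta^2/2}\le1-\tfrac\chi4\cR(\rmT_\theta).
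\]
Hence $\EE\exp\big(\chi\Gamma(\frac14\cR(\rmT_\theta)-\bar Z_\theta)\big)\le1$. By Jensen's inequality, every finite parameter set $\Theta_0$ satisfies
\begin{equation}\label{eq:finite}
\EE\max_{\theta\in\Theta_0}\big(\tfrac14\cR(\rmT_\theta)-\bar Z_\theta\big)\le\frac{\log|\Theta_0|}{\chi\Gamma}.
\end{equation}

The network is a composition of a bounded number of matrix products, sums and Lipschitz maps (ReLU, softmax and clipping). With $Y=1+\max_i|y_i|$, its intermediate values and their Lipschitz constants in $\theta$ are therefore bounded by a fixed polynomial in $\kappa$, $n+m$ and $Y$. By \eqref{eq:size},
\[
|\rmT_\theta(x)-\rmT_{\theta'}(x)|\le(nY)^C\|\theta-\theta'\|_\infty .
\]
Each fixed moment of $Y$ is $O(n)$. So we can take for $\Theta_0$ a grid of mesh $(n\Gamma)^{-C'}$ such that rounding $\theta$ to the grid changes $Z_\theta$, uniformly in $\theta$, by at most a random variable of mean $1/\Gamma$. This grid has $\log|\Theta_0|\le Cm\log(n\Gamma)$. Thus \eqref{eq:finite} holds for the supremum over all $\theta$ with an additional $2/\Gamma$. Evaluating at the minimizer and using $\EE\min_\theta\bar Z_\theta\le\inf_\theta\cR(\rmT_\theta)$ finishes the proof. \qed

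\subsection{Proof of Lemma~\ref{lem:accept}}

For an ordered pair of adjacent windows $w,w'\in\cW$, write $\cV=\cV(w,w')$ and
\[
\Delta_\gamma=\bar y_w^\gamma-\bar y_{w'}^\gamma,\qquad X=\sum_{(\gamma,i)\in\cV}\Delta_\gamma^2,\qquad\mu=\EE|\cV| .
\]
By Lemma~\ref{lem:windows}(b) and \eqref{eq:tuning}, $\mu\ge cnGh^{2r}\ge ch^{-2\alpha}$. We choose $c_1$ so small that $\mu\ge8t$. Consider the inequalities
\begin{gather}
\mu/2\le|\cV|\le2\mu,\qquad\mu\,\hat d(w,w')^2\le2X+32t,\label{eq:ev1}\\
-\sum_{(\gamma,i)\in\cV}\Delta_\gamma\xi_i^\gamma\le\sigma\sqrt{2tX},\qquad d(w,w')^2\le2\hat d(w,w')^2+32t/G.\label{eq:ev2}
\end{gather}
Each of these five fails with probability at most $e^{-t}$:
\begin{itemize}
\item The two bounds on $|\cV|$ are Chernoff bounds.
\item Given the tasks and the first $n_0$ examples of each prompt, $X$ is a sum of independent variables in $[0,4]$ with mean $\mu\hat d(w,w')^2$. So \eqref{eq:chernoff} applies.
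\item Given the held-out inputs as well, the noise sum has distribution $N(0,\sigma^2X)$.
\item The last inequality is \eqref{eq:chernoff} for the independent variables $\Delta_\gamma^2$.
\end{itemize}
We also require $(e_w^\gamma)^2\le C_0t\lambda^{D/2}h^{2\alpha}$ for all valid $w\in\cW$ and all $\gamma$. By Lemma~\ref{lem:average} and a union bound, all of these requirements hold with probability at least $1-(5|\cW|^2+3G|\cW|)e^{-t}\ge1-1/n$. We work on this event. The left side of \eqref{eq:test} equals
\[
\Lambda(w,w')=\sum_{(\gamma,i)\in\cV}\Delta_\gamma(\bar y_w^\gamma-y_i^\gamma)-\frac X4 .
\]

\step{Valid windows are accepted.}
Let $w$ be valid. For $(\gamma,i)\in\cV$ we have $\Delta_\gamma(\bar y_w^\gamma-f^\gamma(x_i^\gamma))\le\Delta_\gamma^2/8+2(e_w^\gamma)^2$. Also $\sigma\sqrt{2tX}\le X/8+4\sigma^2t$. By \eqref{eq:ev1} and \eqref{eq:ev2},
\[
\Lambda(w,w')\le\Big(2\max_\gamma(e_w^\gamma)^2+\frac{8\sigma^2t}{\mu}\Big)|\cV|\le\varepsilon^2|\cV|
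\]
when $C_1\ge C_0$ is large enough. This proves (a).

\step{Adjacent accepted windows agree.}
Exchanging $w$ and $w'$ changes the sign of $\Delta_\gamma$ and leaves $\cV$ unchanged. The held-out labels therefore cancel in the sum of the two statistics:
\[
\Lambda(w,w')+\Lambda(w',w)=X-\frac X2=\frac X2 .
\]
If both windows are accepted, then $X\le4\varepsilon^2|\cV|\le8\varepsilon^2\mu$. By \eqref{eq:ev1}, $\hat d(w,w')^2\le16\varepsilon^2+32t/\mu\le C\varepsilon^2$. The bound on $d(w,w')$ follows from \eqref{eq:ev2}. \qed

\end{document}
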